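# ONE DIRECTION OF CURVATURE SUFFICES: SMOOTHED COMPLEXITY OF THE GRADIENT METHOD FOR SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

**1.** The method of Arrow, Hurwicz and Uzawa [1] seeks a saddle point of a concave-convex function $\psi$ on $X\times Y$ by simultaneous projected gradient steps. It need not converge. Gol'shtein [2] proved convergence with vanishing steps for a class of functions that excludes Lagrange functions. Maistrovskii [3] showed that stability with respect to $x$ alone is enough. He also obtained linear convergence with a constant step: under a spectral condition at an interior saddle point, and under nondegeneracy conditions when $X$ is a space and $Y$ is an orthant. His results leave open the case of general convex sets, and they do not estimate the step or the rate.

Explicit rates are now known under strong concavity in one group of variables and a rank condition [4], and the limiting oscillations of the continuous method are described in [5]. The work closest to ours is that of Wang and Chizat [6] on unconstrained problems. They observed that the spectral condition holds for almost every coupling matrix as soon as $\psi_{xx}$ or $\psi_{yy}$ is nonzero, and they estimated the local rate when these blocks are small. Global polynomial bounds for randomly perturbed data, in the sense of Spielman and Teng [7], were proved by Anagnostides and Sandholm [8] for matrix games and for modified methods such as the extragradient method. For semidefinite programs, modified methods converge linearly under strict complementarity, with constants depending on the instance [9, 10].

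In this paper we prove a global polynomial bound for the unmodified method on arbitrary convex bodies. Let $\psi$ be a twice continuously differentiable concave-convex function of $d$ variables, with units chosen so that the sets and the second derivative are bounded by one. Let its bilinear and linear coefficients be perturbed at random by a small amount $\sigma$. We introduce a number $\kappa$ that measures the curvature of the function or of the sets at the perturbed saddle point, in the single most favorable direction. With probability at least $1-\delta$, whenever $\kappa>0$, the method with a suitable constant step comes within $\varepsilon$ of this point from every starting point in

$$\operatorname{poly}\bigl(d/(\kappa\sigma\delta)\bigr)\,\log(6/\varepsilon)$$

steps (Theorem 2). The polynomial is the same for all sets and functions. No constraint qualification, strict complementarity or smoothness of the boundary is assumed. Some power of $1/\kappa$ is unavoidable for steps of length at most one, and for $\kappa=0$ no step gives such an estimate (Theorem 3).

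The cone of positive semidefinite matrices supplies the curvature by itself. Consequently the method of 1958 has polynomial smoothed complexity on semidefinite programs that possess a saddle point (Theorem 4), although their Lagrange function is affine in each group of variables. Our exponents are large, and the theorems do not prescribe a practical step.

The main difficulty is that, for a general convex set, the neighborhood in which the method resembles its linearization can be arbitrarily small. We show that after a random change of the linear terms the linearization nevertheless controls the method at every distance from the solution (Theorem 1).

**2.** Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact convex sets with nonempty interiors, $n,m\ge1$, $d=n+m$, and let $Z=X\times Y$ lie in the unit ball. Let $\psi_0$ be of class $C^2$ near $Z$ and concave-convex on $Z$, with $\|\psi_0''\|\le1/2$ there.$^{1)}$ The two bounds only fix the units. We consider

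$$\psi(x,y)=\psi_0(x,y)+\langle Ax,y\rangle+\langle q_1,x\rangle-\langle q_2,y\rangle ,\tag{1}$$

where the entries of $A$ and of $q=(q_1,q_2)$ are independent and uniform on $[-\sigma,\sigma]$, and $0<\sigma\le1/(8d)$.

Write $F=(-\psi_x,\psi_y)=G-q$. The map $G$ does not depend on $q$, and it is monotone and 1-Lipschitz on $Z$. Let $\pi$ be the projection onto $Z$. The process under study is

$$z^{k+1}=\Gamma_\tau(z^k),\qquad \Gamma_\tau(z)=\pi(z-\tau F(z)).\tag{2}$$

Monotonicity gives

$$\|\Gamma_\tau(z)-\Gamma_\tau(z')\|^2\le(1+\tau^2)\|z-z'\|^2,\qquad z,z'\in Z.\tag{3}$$

We say that the process *has rate* $\alpha$ if there is a saddle point $z^*$ such that

$$\|z^k-z^*\|\le3e^{-\alpha\tau k}\|z^0-z^*\|\tag{4}$$

for all $0<\tau\le\alpha$, $z^0\in Z$ and $k\ge0$. With $\tau=\alpha$, accuracy $\varepsilon$ is then reached in $\lceil\alpha^{-2}\log(6/\varepsilon)\rceil$ steps.

The relations $z=\pi(p)$, $p=z-F(z)$ put the saddle points in one-to-one correspondence with the solutions of

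$$\Phi_A(p):=p-\pi(p)+G(\pi(p))=q.$$

Call the problem *regular* if the saddle point $z^*$ is unique and $\pi$ is differentiable at the corresponding point $p^*$. For every $A$, almost every $q$ gives a regular problem. Indeed, $\pi$ is differentiable outside a null set, and the Lipschitz map $\Phi_A$ carries this set to a null set. By the area formula [11], almost every $q$ has at most countably many preimages. The set of saddle points, being nonempty and convex, is then a single point.

At a point $p$ where $\pi$ is differentiable, put $P=\pi'(p)$, and split $G'(\pi(p))=S+J$ into its symmetric and skew parts. Since $\pi$ is the gradient of a convex function, $P$ is symmetric. Both $P$ and $S=\operatorname{diag}(-\psi_{xx},\psi_{yy})$ are block diagonal, lie between $0$ and $I$, and for given $p$ do not depend on $A$. Define

$$\kappa(p)=\max\{\|P-P^2\|,\ \|PSP\|,\ 1-\|P\|\},\qquad E(\omega)=I-P+(S+J+i\omega I)P .$$

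For a regular problem these quantities are taken at $p^*$, and $\kappa=\kappa(p^*)$.

The first term of $\kappa$ records curvature of the sets. For example, if $x^*$ lies on a smooth part of the boundary with principal curvatures $k_j$, and $t=\|\psi_x(z^*)\|>0$, then the numbers $1/(1+tk_j)$ are eigenvalues of $P$. The second term records curvature of the function. The third covers the case in which $z^*$ is close to being a vertex.

Below, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants, not always the same. The symbol $O(\cdot)$ hides only absolute constants.

**3.** We begin with a deterministic criterion. Fix $0<\lambda\le1$, and let $N_Z(z)$ be the normal cone. The set

$$\mathcal G=\{(z,w):z\in Z,\ w\in G(z)+N_Z(z)\}$$

is maximal monotone. Following Minty [12], we write each $u\in\mathbb R^d$ uniquely as $u=w(u)+\lambda z(u)$ with $(z(u),w(u))\in\mathcal G$. Then

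$$\lambda\|z(u)-z(u')\|^2\le\langle z(u)-z(u'),u-u'\rangle ,\tag{5}$$

and both $\lambda z(\cdot)$ and $w(\cdot)$ are 1-Lipschitz. A saddle point $z^*$ corresponds to $u^*=q+\lambda z^*$.

For a cube $Q$, let $M_Q$ be the mean of the derivative $z'(u)$ over $Q$. For a real matrix $M$ put

$$\beta(M)=\min_{|\omega|\le200}s_{\min}(I-\lambda M+i\omega M),$$

where $s_{\min}$ is the least singular value.

**Lemma 1.** *Let $0<\eta\le1$. Suppose that*

*(a) $\lambda\|z(u^*+h)-z^*\|\le\|h\|/(2\sqrt d)$ for all $h$ on the coordinate axes;*

*(b) $\beta(M_Q)\ge\eta$ for every dyadic cube $Q\ni u^*$ of side at most $2\lambda$.*

*Then the process has rate $c\eta^4\lambda^3d^{-4}$.*

**Proof.** Let $T=Cd^4\eta^{-4}\lambda^{-3}$, $\tau\le1/(4T)$ and $N=\lceil(T+1)/\tau\rceil$. Put

$$e^k=z^k-z^*,\qquad v^k=(z^{k+1}-z^k)/\tau,\qquad r=\|e^0\|\in(0,2].$$

Since $N\tau\le2T$, inequality (3) shows that in at most $N$ steps neither $\|e^k\|$ nor $\|v^k\|$ grows by a factor greater than $e^{1/4}<1.3$. It therefore suffices to prove $\|e^N\|\le r/2$; iterating this bound gives (4) with $\alpha=1/(4T)$.

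We first bound the velocity, by a discrete form of the regularizing argument of Brezis [13]. Let $\ell_k=\langle F(z^*),e^k\rangle\ge0$. For all $z\in Z$ we have $\langle v^k+F(z^k),z-z^{k+1}\rangle\ge0$. Take $z=z^k$ and then $z=z^*$, and use $\|e^k\|\le2r$. For $k<N$ this gives

$$\tfrac\tau2(\|v^k\|^2-4r^2)\le\ell_k-\ell_{k+1},\qquad
\tau\ell_{k+1}\le\tfrac12(\|e^k\|^2-\|e^{k+1}\|^2)+4\tau r^2 .$$

Multiply the first inequality by $k\tau$, add the second, and sum over $0\le k\le k_0=\lfloor1/\tau\rfloor$. The result is

$$\sum_{k\le k_0}k\tau^2(\|v^k\|^2-4r^2)\le13r^2 .$$

As $\sum_{k\le k_0}k\tau^2\ge1/4$, some $k\le k_0$ has $\|v^k\|\le8r$. Hence $\|v^k\|\le16r$ for $k_0\le k<N$. If $e(t)$ is the piecewise linear function with $e(k\tau)=e^k$, then

$$\|e(t)\|\le2r,\qquad\|\dot e(t)\|\le16r,\qquad 1\le t\le T+1.\tag{6}$$

All integrals below are over this interval.

Next we compare the trajectory with the points of $\mathcal G$ near $(z^*,q)$. Put $s=r\sqrt{\lambda/T}\le\lambda r$. For $\|h\|\le s$ define

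$$a=z(u^*+h)-z^*,\qquad b=h-\lambda a,\qquad \varphi_h(t)=\langle b,e(t)\rangle-\langle a,\dot e(t)\rangle .$$

Then $(z^*+a,q+b)\in\mathcal G$, $\|a\|\le s/\lambda\le r$, $\|b\|\le s$, and $\langle a,b\rangle\le r^2/T$. By (2), also $(z^{k+1},q-\tilde v^k)\in\mathcal G$, where $\tilde v^k=v^k+F(z^k)-F(z^{k+1})$. Monotonicity of $\mathcal G$ yields

$$\langle b,e^{k+1}\rangle-\langle a,\tilde v^k\rangle\le\langle a,b\rangle+D_k,\qquad D_k:=-\langle\tilde v^k,e^{k+1}\rangle\ge0.$$

For $k=\lfloor t/\tau\rfloor$ we have $e^{k+1}=e(t)+O(\tau r)$ and $\tilde v^k=\dot e(t)+O(\tau r)$. Thus

$$\varphi_h(t)\le r^2/T+D_k+O(\tau r^2),\qquad D_k=-\langle\dot e(t),e(t)\rangle+O(\tau r^2).$$

Since $\tau T\le1$, integration gives

$$\int\max\{\varphi_h,0\}\,dt=O(r^2).\tag{7}$$

To make this estimate two-sided, put $\bar e=\int e\,dt$, so that $\int\varphi_h\,dt=\langle b,\bar e\rangle+O(r^2)$. Choose $h$ of length $s$ on a coordinate axis with $\langle h,\bar e\rangle\ge s\|\bar e\|/\sqrt d$. By (a), $\langle b,\bar e\rangle\ge s\|\bar e\|/(2\sqrt d)$, and (7) gives $s\|\bar e\|=O(\sqrt d\,r^2)$. It follows that $|\int\varphi_h\,dt|=O(\sqrt d\,r^2)$ for every $\|h\|\le s$. Together with (7), this proves

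$$\int|\varphi_h|\,dt=O(\sqrt d\,r^2),\qquad\|h\|\le s.\tag{8}$$

Take the dyadic cube $Q\ni u^*$ whose side lies in $(s/(2\sqrt d),\,s/\sqrt d\,]$. This side is at most $2\lambda$. Write $M=M_Q$ and

$$\mathcal Lf=(I-\lambda M)^{T}f-M^{T}\dot f .$$

The vector $\mathcal Le(t)$ is the mean of $\nabla_h\varphi_h(t)$ over $Q-u^*$. Each of its coordinates is therefore the difference of the means of $\varphi_h(t)$ over two opposite faces, divided by the side. By (8), $\int\|\mathcal Le\|\,dt=O(d^2r^2/s)$. By (6), $\|\mathcal Le(t)\|=O(r/\lambda)$. Consequently

$$\int\|\mathcal Le\|^2dt=O(d^2\lambda^{-3/2}T^{1/2}r^2).\tag{9}$$

Let $\chi$ be the single arch of a sine of height one on $[1,T+1]$, and let $f=\chi e$, extended by zero. Then $\|\dot f\|\le17r$ and $\mathcal Lf=\chi\mathcal Le+O(r/(\lambda T))$, so (9) holds for $f$ too. Apply Plancherel's theorem, using (b) at the frequencies $|\omega|\le200$ and the bound on $\dot f$ at the others:

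$$\int\|f\|^2dt\le\eta^{-2}\int\|\mathcal Lf\|^2dt+200^{-2}\int\|\dot f\|^2dt
\le O(\eta^{-2}d^2\lambda^{-3/2}T^{1/2}r^2)+\frac{Tr^2}{64}.$$

If the constant in $T$ is large enough, the right side is less than $Tr^2/32$. Since $\int\chi^2dt=T/2$, we have $\|e(t)\|<r/4$ for some $t\in(1,T+1)$. Hence $\|e^N\|\le1.3(1/4+16\tau)r\le r/2$. This completes the proof of Lemma 1.

**4.** Condition (b) involves infinitely many scales. We now show that for most $q$ it follows from a condition on $E(\omega)$ alone. The latter is a quantitative form, valid on the boundary as well, of the spectral condition in [3, Theorem 3]. From here on,

$$0<\delta\le1,\qquad\lambda=\sigma\delta/(64d^2).$$

**Theorem 1.** *Fix $A$ with entries in $[-\sigma,\sigma]$, and let $0<\nu\le1$. With probability at least $1-\delta$ with respect to $q$, problem (1) is regular and the following implication holds. If*

$$s_{\min}(E(\omega))\ge\nu\quad\text{for}\quad\lambda/2\le|\omega|\le200,\tag{10}$$

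*then the process has rate $c\nu^8\lambda^{15}$.*

**Proof.** Let $K=[-\sigma-3\lambda,\sigma+3\lambda]^d$. Its volume satisfies $|K|\le2(2\sigma)^d$, and it contains every dyadic cube of side at most $2\lambda$ that contains $u^*$. Since $q=w(u^*)$ and $w$ is 1-Lipschitz,

$$\mathbf P\{u^*\in H\}\le|H|/(2\sigma)^d\le2|H|/|K|\tag{11}$$

for every Borel set $H\subset K$. We remove two such sets.

Let $H_1$ consist of the points $u\in K$ at which, for some $j$, a difference quotient of $z_j$ along the $j$-th axis exceeds $1/(4d\lambda)$. On each line parallel to that axis, $z_j$ is nondecreasing and increases by at most 2. By the rising sun lemma, the points in question have measure at most $16d\lambda$ on the line. Therefore

$$|H_1|/|K|\le8d^2\lambda/\sigma=\delta/8 .$$

If $u^*\notin H_1$, then (5) gives condition (a).

Put $\eta=c\delta\lambda^2\nu^2$. Call a dyadic cube $Q\subset K$ of side at most $2\lambda$ *resonant* if $\beta(M_Q)<\eta$. Let $H_2$ consist of the points $u$ of resonant cubes at which $z'(u)$ exists and $\beta(z'(u))\ge\nu/4$.

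For a resonant cube there are a unit complex vector $\xi$ and $|\omega|\le200$ with $\|\xi-\lambda\bar a+i\omega\bar a\|<\eta$, where $\bar a$ is the mean of $a(u)=z'(u)\xi$ over $Q$. By (5), $\lambda\|a(u)\|^2\le\operatorname{Re}\langle a(u),\xi\rangle$. Averaging gives

$$\frac{\lambda}{|Q|}\int_Q\|a-\bar a\|^2du\le\operatorname{Re}\langle\bar a,\xi-\lambda\bar a\rangle
=\operatorname{Re}\langle\bar a,\xi-\lambda\bar a+i\omega\bar a\rangle\le\eta/\lambda .$$

On the other hand, $\beta(z'(u))\le\eta+201\|a(u)-\bar a\|$. By Chebyshev's inequality, $H_2$ occupies at most the fraction $O(\eta\lambda^{-2}\nu^{-2})\le\delta/4$ of $Q$. The maximal resonant cubes are disjoint and cover $H_2$, so $|H_2|\le\delta|K|/4$. By (11), with probability at least $1-\delta$ the problem is regular and $u^*\notin H_1\cup H_2$.

Suppose that this event occurs and that (10) holds. The map $U=\Phi_A+\lambda\pi$ is a bijection with Lipschitz inverse $u\mapsto z(u)+w(u)-G(z(u))$. It is differentiable at $p^*$, and $\|U'(p^*)\|\le2$. Hence $U'(p^*)$ is invertible, $z=\pi\circ U^{-1}$ is differentiable at $u^*$, and

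$$I-\lambda z'(u^*)+i\omega z'(u^*)=E(\omega)\,U'(p^*)^{-1}.$$

For $\lambda/2\le|\omega|\le200$, the least singular value of this matrix is at least $\nu/2$. For $|\omega|\le\lambda/2$ it is at least $1/4$, because (a) implies $\|\lambda z'(u^*)\|\le1/2$. Thus $\beta(z'(u^*))\ge\nu/4$.

Since $u^*\notin H_2$, no resonant cube contains $u^*$, which is condition (b). Lemma 1 gives the rate $c\delta^4d^{-4}\nu^8\lambda^{11}\ge c\nu^8\lambda^{15}$. This completes the proof of Theorem 1.

**Observation.** Suppose that $-\psi_{xx}\ge\mu I$ on $Z$, with $\mu>0$. Then (10) holds with $\nu=c\mu\lambda^2$, whatever the matrix $A$. Indeed, let $\|\xi\|=1$, $\|E(\omega)\xi\|=\nu\le1$ and $P\xi=(a_1,a_2)$. The real part of $\langle E(\omega)\xi,P\xi\rangle$ gives $\mu\|a_1\|^2\le\nu$. The imaginary part of its $y$-block gives $|\omega|\,\|a_2\|\le\nu+\|a_1\|$. Since $1\le\nu+202\|P\xi\|$, we get $\nu\ge c\mu\lambda^2$. Thus, for strongly concave functions and most $q$, the linear convergence in [3, Theorem 4] extends to arbitrary convex bodies, with a polynomial rate and no rank assumption.

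**5.** Without strong concavity, a perturbation of $q$ may leave a resonance intact; this happens for a quadratic function with an interior saddle point. We therefore use the randomness of $A$. The difficulty is that $p^*$, and with it the curved direction, depends on $A$. We first hold $p$ fixed.

**Lemma 2.** *Let $\pi$ be differentiable at $p$, and let $\kappa(p)\ge\kappa_0>0$. There is a nonzero polynomial $\Delta_p(A)$ of degree at most $d^2$ with the following property. If $A$ has entries in $[-\sigma,\sigma]$, $0<\gamma\le c\lambda^3$, and (10) fails at $(A,p)$ with $\nu=\kappa_0\gamma^2$, then $A$ is within distance $C\gamma\lambda^{-2}$ of the zero set of $\Delta_p$.*

**Proof.** We choose a subspace $V=V_1\times V_2$, with orthogonal projector $\Pi$, and a unit vector $f$ in $V_1$ or $V_2$, all depending only on $p$ and $\kappa_0$. Let $V^0$ be spanned by the eigenvectors of $P$ with eigenvalues at least $1/2$, and let $\Pi^0$ be its projector.

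If $\|P-P^2\|\ge\kappa_0/8$, let $f$ be an eigenvector of $P$, lying in one block, at which this norm is attained. Put $V=V^0+\mathbb Rf$.

Otherwise put $V=V^0$, so that $\|P-\Pi\|<\kappa_0/4$. If $V\ne0$, then $1-\|P\|<\kappa_0$. Hence $\|PSP\|\ge\kappa_0$ and $\|\Pi S\Pi\|\ge\kappa_0/2$. Let $f$ be an eigenvector of $\Pi S\Pi$, lying in one block, with the largest eigenvalue.

The two blocks play symmetric roles, so assume $f\in V_1$. Let $B:V_1\to V_2$ be the compression of $\psi_{yx}(\pi(p))$. It is an affine function of $A$ and takes all possible values. Put $l=\min(\dim V_1,\dim V_2)$, and let $\Delta_p(A)$ be the Gram determinant of

$$(B^TB)f,\ (B^TB)^2f,\ \dots,\ (B^TB)^lf .$$

For $l=0$, including the case $V=0$, put $\Delta_p=1$. The degree is at most $2l(l+1)\le d^2$.

By Vandermonde's formula, $\Delta_p\ne0$ when $B$ has $l$ distinct positive singular values and none of the corresponding right singular vectors is orthogonal to $f$. On the other hand, $\Delta_p=0$ if $B^TB$ has an eigenvector $g\perp f$ with positive eigenvalue. For then the $l$ vectors lie in $\operatorname{range}B^T\cap g^\perp$, which has dimension less than $l$.

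Now let $\|\xi\|=1$ and $\|E(\omega)\xi\|<\nu$, with $\lambda/2\le|\omega|\le200$. Taking the real part of $\langle E(\omega)\xi,P\xi\rangle$ gives

$$\langle(P-P^2)\xi,\xi\rangle+\langle SP\xi,P\xi\rangle\le\nu .\tag{12}$$

Since $(P-\Pi^0)^2\le P-P^2$ and $S^2\le S$, both $\|(P-\Pi^0)\xi\|$ and $\|SP\xi\|$ are at most $\sqrt\nu$. Put $v=\Pi\xi=(v_1,v_2)$. In the first case above, (12) gives $|\langle\xi,f\rangle|^2\le8\gamma^2$. In the second case it gives $\tfrac12\kappa_0|\langle v,f\rangle|^2\le\langle Sv,v\rangle\le4\nu$. In either case $P\xi=v+O(\gamma)$ and

$$\xi-v+(J+i\omega I)v=O(\gamma).$$

Thus $\|v\|\ge c$, which excludes $V=0$, and we have $\langle v_1,f\rangle=O(\gamma)$. Applying $\Pi$, we obtain

$$B^Tv_2=i\omega v_1+O(\gamma),\qquad Bv_1=-i\omega v_2+O(\gamma).$$

Hence $\|v_1\|\ge c\lambda$ and $B^TBv_1=\omega^2v_1+O(\gamma)$.

Take the longer of the real and imaginary parts of $v_1$, remove its component along $f$, and normalize. This gives a real unit vector $g\in V_1$, $g\perp f$, with $B^TBg=\omega^2g+O(\gamma/\lambda)$. Since $\gamma\le c\lambda^3$, we have $\|Bg\|\ge\lambda/4$; in particular $l\ge1$. Put

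$$g'=Bg/\|Bg\|,\qquad \tilde B=B-g'g'^{T}B(I-gg^T).$$

Then $\tilde B^T\tilde Bg=\|Bg\|^2g$, so the Gram determinant vanishes at $\tilde B$. The distance from $B$ to $\tilde B$ is

$$\|(I-gg^T)B^TBg\|/\|Bg\|=O(\gamma\lambda^{-2}),$$

and it is realized by a change of $A$ of the same size. This completes the proof of Lemma 2.

We shall use the following consequence of [14, Theorem 1.1]: the $\varepsilon$-neighborhood of the zero set of a nonzero polynomial of degree at most $D$ on $\mathbb R^N$ occupies at most the fraction $CND\varepsilon/\rho$ of any ball of radius $\rho$. Such estimates were applied to smoothed analysis in [15]. Passing from the data to the solution by a change of variables is a device of Spielman and Teng, used also in [8].

**Lemma 3.** *Let $0<\kappa_0\le1$ and $\nu=c\kappa_0\lambda^{14}$. The probability, with respect to $(A,q)$, that problem (1) is regular, that $\kappa\ge\kappa_0$, and that (10) fails is at most $\delta$.*

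**Proof.** Put $N=nm$, so that $N+d\le d^2$. For almost every $p$ define

$$W_p(A)=|\det\Phi_A'(p)|=|\det E(0)|,$$
$$\Omega_p(t)=\{A\in[-t,t]^N:\Phi_A(p)\in[-t,t]^d\}.$$

Almost every $q$ has exactly one preimage under $\Phi_A$. The area formula and Fubini's theorem therefore give

$$\int dp\int_{\Omega_p(t)}W_p\,dA=(2t)^{N+d}.\tag{13}$$

Let $\mathcal B_p$ be the set of $A\in\Omega_p(\sigma)$ at which (10) fails; take it to be empty if $\kappa(p)<\kappa_0$. For the same reason, the probability to be estimated equals

$$(2\sigma)^{-N-d}\int dp\int_{\mathcal B_p}W_p\,dA.\tag{14}$$

Fix $p$ with $\kappa(p)\ge\kappa_0$, and divide the space of matrices into cubes of side $h=\sigma/(2d^3)$. Let $W$ equal $W_p$ on one such cube and zero elsewhere.

Each entry of $A$ enters $E(0)$ through a matrix of rank at most two. On a line parallel to an axis and meeting the cube, $W$ is thus the modulus of a polynomial of degree at most two on an interval of length $h$, and is zero outside it. Its total variation on the line is at most $C/h$ times its integral. Hence a translation of length at most $\rho$ changes $W$ in $L^1$ by at most $Cd^2\rho h^{-1}\int W$. The same holds for convolution with the uniform distribution on a ball of radius $\rho$.

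The convolved function is a mixture of uniform distributions on such balls. So the $\varepsilon$-neighborhood of $\{\Delta_p=0\}$ carries at most the fraction

$$Cd^2\rho/h+Cd^4\varepsilon/\rho$$

of $\int W$. With $\rho=c\delta h/d^2$, this fraction is at most $\delta/2$ for $\varepsilon\le c\delta^2\sigma/d^9$, and in particular for $\varepsilon=c\lambda^5$. By Lemma 2 with $\gamma=c\lambda^7$, this neighborhood contains $\mathcal B_p$.

Every cube that meets $\Omega_p(\sigma)$ lies in $\Omega_p(\sigma+hd)$, because $\|\pi(p)\|\le1$. Summing over these cubes gives

$$\int_{\mathcal B_p}W_p\,dA\le\frac\delta2\int_{\Omega_p(\sigma+hd)}W_p\,dA .$$

By (13), the probability (14) is at most $\frac\delta2(1+hd/\sigma)^{d^2}\le\delta$. This completes the proof of Lemma 3.

**Theorem 2.** *Let $X$, $Y$, $\psi_0$ and the random data $(A,q)$ be as in Section 2, and let $0<\delta\le1$. With probability at least $1-\delta$, problem (1) is regular and, if $\kappa>0$, process (2) has rate*

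$$\alpha=c\,(\kappa\sigma\delta/d)^{254}.$$

**Proof.** For each $j=1,2,\dots$ apply Lemma 3 and Theorem 1 with $\kappa_0=2^{-j}$, with $\delta_j=2^{-j-1}\delta$ in place of $\delta$, and with the corresponding $\lambda_j$ and $\nu_j=c\kappa_0\lambda_j^{14}$. The exceptional events have total probability at most $\sum2\delta_j=\delta$. Outside them, choose $j$ with $\kappa/2\le2^{-j}\le\kappa$. Then (10) holds, and the process has rate

$$c\nu_j^8\lambda_j^{15}\ge c\,\kappa^{135}(\sigma\delta)^{127}d^{-254}.$$

This completes the proof of Theorem 2.

The next statement shows that the dependence on $\kappa$ cannot be removed.

**Theorem 3.** *Let problem (1) be regular, with $\kappa\le c$. Suppose that for some $\tau>0$, $K\ge1$ and $0<\theta<1$,*

$$\|z^k-z^*\|\le K(1-\theta)^k\|z^0-z^*\|$$

*for all $k$ and all $z^0\in Z$ near $z^*$. Then $\theta\le CK\tau(1+\tau)\sqrt\kappa$. In particular, if $\kappa=0$, no such estimate holds for any step.*

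**Proof.** The map $p\mapsto\pi(p)+\tau(p-\pi(p))$ is a bi-Lipschitz bijection that does not change $\pi(p)$. Hence $\pi$ is differentiable at $z^*-\tau F(z^*)$, with derivative $P_\tau=P(P+\tau(I-P))^{-1}$. Therefore

$$D:=\Gamma_\tau'(z^*)=P_\tau(I-\tau(S+J)).$$

Take $z^0=\pi(p^*+t\xi)$ and let $t\to0$. This shows that $\|D^kh\|\le K(1-\theta)^k\|h\|$ for real $h$ in the range of $P$, and hence for complex $h$ in that range.

Let $\Pi$ be the spectral projector of $P$ for the eigenvalues at least $1/2$. By the definition of $\kappa$, we have $\Pi\ne0$, $\|P-\Pi\|\le2\kappa$ and $\|\Pi S\Pi\|\le5\kappa$. In the range of $\Pi$ choose a unit eigenvector $v$ of the skew matrix $\Pi J\Pi$, with eigenvalue $i\omega$. Put $\xi=v-(I-\Pi)Jv$ and $h=P\xi=v+O(\kappa)$. Since $\|Sv\|^2\le5\kappa$,

$$g:=(I-P)\xi+(S+J)h=i\omega h+O(\sqrt\kappa).$$

The identity $P_\tau(h+\tau(I-P)\xi)=h$ gives

$$Dh=h-\tau P_\tau g,\qquad h-P_\tau h=\tau P_\tau(I-P)\xi .$$

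To an eigenvalue $t$ of $P$ corresponds an eigenvalue of $\tau P_\tau(I-P)$ not exceeding $\min\{t,\tau(1-t)\}\le2\kappa(1+\tau)$. Thus, with $\zeta=1-i\tau\omega$,

$$\zeta h-Dh=O(\tau(1+\tau)\sqrt\kappa).$$

This vector lies in the range of $P$, and $|\zeta|\ge1$. So $h=\sum_{k\ge0}\zeta^{-k-1}D^k(\zeta h-Dh)$, whence

$$\tfrac12\le\|h\|\le CK\theta^{-1}\tau(1+\tau)\sqrt\kappa .$$

This completes the proof of Theorem 3.

**6.** We turn to problems in which $\kappa$ can be estimated in advance. If $x^*$ is interior to $X$, then $\kappa\ge\|\psi_{xx}(z^*)\|$. What matters for a Lagrange function is therefore the norm of its Hessian in $x$, and this Hessian may have rank one.

In particular, let $X=X'\times[-\frac12,\frac12]$ and $\psi_0=\psi_1(x',y)-x_n^2/4$, with the normalization of Section 2. Then $|x_n^*|\le2\sigma d\le1/4$, and so $\kappa\ge1/2$. Thus one auxiliary variable with a quadratic penalty, adjoined before the perturbation, gives the rate $c(\sigma\delta/d)^{254}$ for every $\psi_1$, $X'$ and $Y$.

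At the other extreme, let $X$ and $Y$ be polyhedra and let $\psi$ be affine in each group of variables. Then $P$ is a projector and $S=0$. Unless $z^*$ is a vertex of $Z$, we have $\kappa=0$, and Theorem 3 applies. This is the situation in linear programming with equality constraints.

Semidefinite programs behave differently. Identify $\mathbb R^n$, $n=l(l+1)/2$, isometrically with the symmetric matrices of order $l$, and consider

$$\max\{\langle q_1,x\rangle:\ Ax=q_2,\ x\succeq0\},\qquad1\le m<n.\tag{15}$$

Its Lagrange function is (1) with $\psi_0=0$, where now $X$ is the positive semidefinite cone and $Y=\mathbb R^m$.

**Theorem 4.** *Let the data $(A,q)$ of (15) be obtained from any data of Euclidean norm at most 1 by adding independent centered Gaussian variables with standard deviation $\sigma\in(0,1]$. Let $\rho\ge1$, $0<\delta\le1$ and $\alpha=c(\sigma\delta/(d\rho))^C$. With probability at least $1-\delta$, either the Lagrange function has no saddle point, or it has a unique one, $\|z^*\|\le1/\alpha$, and process (2) satisfies (4) for all $\tau\le\alpha$ and all $z^0\in Z$ with $\|z^0\|\le\rho$.*

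**Proof.** We first bound the solution through the distance to ill-posedness, as is done for linear programs in [16]. Ball's bound on Gaussian surface area [17] has the following consequence. A Gaussian vector in $\mathbb R^k$ with covariance $\sigma_0^2I$ lies within $\varepsilon$ of the boundary of a given convex set with probability at most $Ck^{1/4}\varepsilon/\sigma_0$.

Put $\mathcal D=\{x\succeq0:\operatorname{tr}x=1\}$ and $\hat Ax=(Ax,\langle q_1,x\rangle)$. Given the restriction of $\hat A$ to traceless matrices, the sets $A\mathcal D$ and $\hat A\mathcal D$ are Gaussian translates of fixed convex sets, with $\sigma_0=\sigma/\sqrt l$. Hence, for $L=Cd/(\sigma\delta)$, the following hold together with probability at least $1-\delta/4$:

(i) the data have norm at most $L$;

(ii) $\|q_2\|\ge1/L$ and $\operatorname{dist}(q_1,\operatorname{range}A^T)\ge1/L$;

(iii) the distances from $0$ to the boundaries of $A\mathcal D$ and $\hat A\mathcal D$, and from $q_2$ to the boundary of $AX$, exceed $1/L$.

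Assume (i)–(iii), and let $z^*$ be a saddle point. Then $Ax^*=q_2$, $s^*=-q_1-A^Ty^*\succeq0$ and $\langle s^*,x^*\rangle=0$. Let $\hat y$ be a vector of length $1/L$ with $\langle\hat y,y^*\rangle=\|y^*\|/L$.

If $0\in A\mathcal D$, then $\hat y=Ax$ for some $x\in\mathcal D$, and $\langle s^*,x\rangle\ge0$ gives $\|y^*\|\le L^2$. Otherwise $\|x\|\le L\|Ax\|$ on $X$. Choosing $x\in X$ with $Ax=q_2+\hat y$, we obtain from $\langle s^*,x-x^*\rangle\ge0$ that $\|y^*\|\le L^2\|x-x^*\|\le3L^4$.

The functional $(y^*,1)$ is nonpositive on $\hat A\mathcal D$, so $0$ is not interior to this set. By (iii), $\|x^*\|\le L\|\hat Ax^*\|\le L^2(1+\|y^*\|)$. Thus every saddle point has norm at most $7L^6$.

Now intersect $X$ and $Y$ with the balls of radius $R=30L^6+3\rho$ about the origin, and pass to the function $\psi(2Rz)/(8LR^2)$ on the correspondingly scaled sets. The new problem has the normalization of Section 2, and its step $2L\tau$ corresponds to the old step $\tau$. The $x$-block of its point $p^*$ is a positive multiple of $x^*-s^*/(2L)$. Near $p^*$ the balls do not affect the projection.

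Let $t_1$ and $t_2$ be the largest eigenvalues of $x^*$ and $s^*/(2L)$, with unit eigenvectors $g_1\perp g_2$. By (i), (ii) and the bound on $z^*$, both lie between $L^{-C}$ and $L^C$. The projection onto the cone commutes with orthogonal conjugation. Under rotation in the plane of $g_1$ and $g_2$, the matrix $x^*-s^*/(2L)$ has velocity $(t_1+t_2)(g_1g_2^T+g_2g_1^T)$, while its projection $x^*$ has velocity $t_1(g_1g_2^T+g_2g_1^T)$. So, if the new problem is regular, $P$ has the eigenvalue $t_1/(t_1+t_2)$, and

$$\kappa\ge t_1t_2/(t_1+t_2)^2\ge\kappa_0:=L^{-C}.$$

It remains to replace the Gaussian perturbation by a uniform one. The scaled data have standard deviations at least $\sigma/(4LR)$. Adding to them independent variables uniform on $[-\sigma_1,\sigma_1]$, where $\sigma_1=\sigma\delta/(16LRd)$, changes their distribution by at most $\delta/4$ in total variation. Conditionally on a Gaussian part satisfying (i), Theorem 2 applies with $\sigma_1$ and $\delta/4$.

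Consider the event that the new problem is not regular, or has $\kappa\ge\kappa_0$ and fails to have rate $\alpha_1=c(\kappa_0\sigma_1\delta/d)^{254}$. It has probability at most $\delta/2$ for the modified distribution, and hence at most $3\delta/4$ for the Gaussian one.

Suppose that this event does not occur, that (i)–(iii) hold, and that a saddle point exists. It is unique, since every saddle point of (15) is one of the truncated problem. The truncated process satisfies (4) with $\alpha=\alpha_1/(2L)$. For $\|z^0\|\le\rho$ its points have norm at most $28L^6+3\rho<R$. The balls are therefore never active, and the process coincides with (2) for problem (15). Since $L$, $R$, $1/\kappa_0$ and $1/\sigma_1$ are bounded by polynomials in $d\rho/(\sigma\delta)$, this completes the proof of Theorem 4.

**Note**

1) The norm of a matrix acting as an operator is the operator norm. Distances between data, and norms of the matrix variables in (15), are Euclidean. Real matrices act on complex vectors in the usual way, and the scalar product of complex vectors is Hermitian.
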